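# The Number of Stages in Capacity-Approaching Group Testing with Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive group testing with $k$ defectives among $p$ items when an adversary may flip any fraction $\rho<\frac12$ of the $n$ outcomes. Exact recovery is then impossible, so the goal is a list of $O(k)$ items that contains every defective. For $k\to\infty$, $p/k\to\infty$, and every fixed positive rate $R=\frac kn\log\frac pk$ below the capacity $\log2-H_2(\rho)$, we determine the number of stages that a zero-error algorithm needs, up to absolute constant factors. This number is $\log k/D(\tau\|1-\tau)$, where $\tau$ is the horizontal intercept of a tangent from $(\rho,R)$ to the capacity curve. The constant factors tend to one as $\tau\to0$. The algorithm attaining this bound is not computationally efficient. For $k=\Theta(p^\theta)$, we also give a randomized polynomial-time algorithm that attains any fixed rate below capacity with $O(\log k)$ stages and vanishing error probability.

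## I. Introduction

In group testing [1], one searches for a small set $S$ of defective items in a population $\{1,\dots,p\}$ by testing pools of items. A pool with indicator vector $X$ returns
$$Y=\Big(\bigvee_{j\in S}X_j\Big)\oplus Z, \tag{1}$$
where $Z=1$ marks an error. The symmetric noise model takes the errors to be independent and $\mathrm{Bernoulli}(\rho)$.

For that model, Scarlett [2] gave an efficient four-stage algorithm that recovers $S$ from
$$\bigg(\frac{k\log\frac pk}{C(\rho)}+\frac{k\log k}{D(\rho\|1-\rho)}\bigg)(1+o(1))$$
tests. Here $C(\rho)=\log 2-H_2(\rho)$, and $D$ is the binary relative entropy. The guarantee relies on the errors being random, and [2] points out that the error probability may decay very slowly.

In channel coding, list decoding removes both restrictions. A code can approach $C(\rho)$ while handling every pattern of $\rho n$ errors, with no feedback at all. We ask what the corresponding guarantee costs in group testing. We show that the same rates are attainable, but only with a growing number of stages, and we characterize this number as a function of $k$, the noise level and the rate.

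### A. Problem Setup

The set $S$ is an arbitrary set of known size $k$. An *$r$-stage algorithm* performs at most $n$ tests in at most $r$ batches. The size and contents of a batch may depend on the outcomes of earlier batches. The output is a list $\widehat S$ of at most $Lk$ items. We call a deterministic algorithm *$\rho$-resilient* if $S\subseteq\widehat S$ for every $S$ and every pattern of at most $\rho n$ errors in (1).

Lists are unavoidable once $\rho\ge 1/k$. If the outcomes are those of a set of $k+1$ items, then at least two of its $k$-subsets explain them with at most $n/k$ errors each. On the other hand, $O(k)$ reliable individual tests turn a list into exact recovery.

We fix $\rho\in(0,\frac12)$ and a rate $R>0$, and set
$$n=\Big\lceil \frac{k\log(p/k)}{R}\Big\rceil .$$
Logarithms are natural. Asymptotic statements refer to $k\to\infty$ and $p/k\to\infty$. Constants may depend on the fixed parameters unless they are called absolute.

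### B. Related Work

**Random noise.** The converse $R\le C(\rho)$ is due to Baldassini, Johnson and Aldridge [4]. Adaptive algorithms appear in [2], [3], [7], [8], [22]. Without adaptivity, capacity is efficiently attainable if $o(k)$ mistakes are allowed [5], and exact recovery thresholds are known for the standard random designs [6].

**Non-adaptive designs with worst-case noise.** Our recovery criterion was studied by Cheraghchi [9], and subsequently in [10]. With $O(k\log p)$ tests, a design can tolerate a constant fraction of false positive outcomes and an $\Omega(1/k)$ fraction of false negative outcomes. The order $1/k$ cannot be improved with any number of tests [9, Lemma 4]. A footnote in [9] says that the negative results there extend to adaptive tests. However, the proof of this particular lemma needs the pools to be fixed in advance, and Theorem 1 shows that its conclusion fails with adaptivity.

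**Searching with lies.** The case $k=1$ is coding with feedback, or the Rényi–Ulam game [17]. The optimal unique-decoding rate follows the capacity curve and then a tangent ending at $\rho=\frac13$ [11], [12]. With a sufficiently large constant list, one stage attains any rate below capacity [13]. List decoding with feedback is studied in [14], [15], and feedback in few rounds in [16]. We are not aware of a published characterization of the number of stages for growing $k$.

### C. Contributions

We prove matching upper and lower bounds on the number of stages (Theorem 1), and give a polynomial-time algorithm whose number of stages has the optimal order in $k$ (Theorem 2). The proofs draw on the following existing techniques.

(i) As in [2], [3], a main phase finds most defectives and a clean-up phase finds the rest. Here the adversary can fake the end of either phase, so the algorithm must be able to alternate between them. We steer the pool size by a stochastic-approximation rule [18], and analyze both phases with a single potential function.

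(ii) The individual stages adapt the moment argument for random list codes [13] and the greedy proof of weak regularity [19]. At low noise we use a backtracking walk, as in [20].

(iii) The efficient algorithm combines the random binning of [2], [22] with a variant of sorted posterior matching [23].

(iv) The converse combines Berlekamp's tangent argument [11] with a fingerprint argument in the style of [21]. It then uses two adversaries. One iterates the hiding argument of [9], and the other conceals how many defectives remain.

## II. Main Results

The tangent to the curve $C$ at $\sigma\in(0,\frac12)$ is
$$\ell_\sigma(x)=(1-x)\log\big(2(1-\sigma)\big)+x\log(2\sigma).$$
As $\sigma$ increases from $0$ to $\rho$, the value $\ell_\sigma(\rho)$ increases from $-\infty$ to $C(\rho)$. Hence, for $0<R<C(\rho)$, exactly one $\sigma\in(0,\rho)$ satisfies $\ell_\sigma(\rho)=R$. We write $\tau=\tau(\rho,R)$ for the zero of this tangent:
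$$\tau=\frac{\log(2(1-\sigma))}{\log\frac{1-\sigma}{\sigma}}\in\big(\rho,\tfrac12\big). \tag{2}$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all fixed $\rho\in(0,\frac12)$ and $R\in(0,C(\rho))$, once $k$ and $p/k$ are sufficiently large.*

*(a) For some $L=L(\rho,R)$, there is a $\rho$-resilient algorithm with $n$ tests, list size $Lk$, and at most $c_2\log k/D(\tau\|1-\tau)$ stages.*

*(b) For any fixed $L$, every $\rho$-resilient algorithm with $n$ tests and list size $Lk$ has at least $c_1\log k/D(\tau\|1-\tau)$ stages.*

*Moreover, for each $\varepsilon>0$, one may take $c_1=1-\varepsilon$ and $c_2=1+\varepsilon$ whenever $\tau$ is small enough in terms of $\varepsilon$.*

*Proof.* See Sections III and V. ∎

Rates above $C(\rho)$ are impossible with any number of stages (Appendix B). As $R$ goes from $0$ to $C(\rho)$, the intercept $\tau$ goes from $\rho$ to the value of (2) at $\sigma=\rho$. This upper value is about $0.276$ for $\rho=0.11$, and about $0.075$ for $\rho=10^{-4}$.

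If $\rho$ is bounded away from zero, the number of stages is of order $\log k/(1-2\rho)^2$ at every rate. At low noise, the rate matters. Letting $k\to\infty$ first and $\rho\to0$ last, the number of stages is asymptotic to $\log k/\log\frac1\rho$ at a fixed rate below $\log 2$. It is asymptotic to $\log k/\log\log\frac1\rho$ at rates approaching $C(\rho)$.

**Theorem 2.** *Let $k=\Theta(p^\theta)$ with $\theta\in(0,1)$, and fix $\rho\in(0,\frac12)$ and $R\in(0,C(\rho))$. There is a randomized algorithm with $n$ tests, $O(\log k)$ stages, list size $O(k)$ and $p^{O(1)}$ arithmetic operations such that $\mathbb P[S\not\subseteq\widehat S]\to0$. This holds uniformly over $S$ and over adversaries that make at most $\rho n$ errors, knowing $S$ and all pools up to and including the current stage. The implied constants depend on $\rho$, $R$ and $\theta$.*

*Proof.* See Section IV. ∎

Randomized algorithms with vanishing error probability also need $\Omega(\log k)$ stages, as shown at the end of Section V.

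For the random noise model of [2], Theorem 1 gives the optimal error exponent for list recovery, which is the sphere-packing exponent of the channel.

**Corollary 1.** *Let the errors be independent $\mathrm{Bernoulli}(\rho)$, let $S$ be uniform, and let $0<R<C(\rho)$. Define $\rho_R\in(\rho,\frac12)$ by $C(\rho_R)=R$. For each $\varepsilon>0$, some algorithm with $O(\log k)$ stages and list size $O(k)$ has*
$$\mathbb P[S\not\subseteq\widehat S]\le e^{-n(D(\rho_R\|\rho)-\varepsilon)}.$$
*Every adaptive algorithm with list size $O(k)$ has $\mathbb P[S\not\subseteq\widehat S]\ge e^{-n(D(\rho_R\|\rho)+o(1))}$.*

*Proof.* See Appendix B. ∎

## III. Algorithm and its Analysis

Choose $\sigma'\in(\sigma,\rho)$ so close to $\sigma$ that the zero $\tau'$ of $\ell_{\sigma'}$ is at most $2\tau$. Then $R':=\ell_{\sigma'}(\rho)>R$. Put
$$c=1-2\sigma',\qquad a=\log(1+c),\qquad K=\log(1/\tau).$$
Let $\zeta\in(0,\frac12)$ be a constant that is sufficiently small in terms of $\rho$ and $R$. Set $t=\lceil2/\zeta\rceil$ and $\gamma=(\sigma')^t/(2t)\le\zeta/4$.

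Define the *gain* of a test to be $\log(1+c)$ if its outcome is correct, and $\log(1-c)$ otherwise. Consider $m$ tests with error fraction $x$ and *agreement* $A=1-2x$. Their total gain is
$$G=m\,\ell_{\sigma'}(x)=ma(1-x/\tau')\le cm(A-c/4), \tag{3}$$
since $\log(1+z)\le z-z^2/4$ on $(-1,1]$. Our algorithms use between $(1-\zeta)n$ and $n$ tests, so any admissible error pattern gives
$$G_{\rm total}\ge (R'-\zeta)n. \tag{4}$$
We will show that the gain cannot be this large while a defective is missing from the list.

### A. Two Kinds of Stage

The algorithm keeps a list $\Lambda$ that only grows, and it tests only unlisted items. A *random pool of scale $h$* contains each unlisted item independently with probability $1-2^{-1/h}$. It misses a set $T$ of unlisted items with probability $\nu(T)=2^{-|T|/h}$.

For a stage with $m$ pools, let $M_T\in\{0,1\}^m$ indicate the pools that miss $T$. We encode the outcomes as $y\in\{\pm1\}^m$, with $+1$ meaning *negative*. Products of vectors are coordinatewise, $\langle\cdot\rangle$ is the average of the coordinates, and $\bar y=\langle y\rangle$. If $T$ is the set of unlisted defectives, then $A=\langle y(2M_T-1)\rangle$. After the stage, a set $\Delta$ is added to $\Lambda$.

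For a candidate $k$-set $S'$, write $T'=S'\setminus\Lambda$. Say that $\Delta$ *catches* $S'$ if $\nu(T'\setminus\Delta)-\nu(T')>\gamma$, and define
$$W(S',y)=e^{-cm\bar y(2\nu(T')-1)}\prod_{i=1}^m\big(1+cy_i(2M_{T',i}-1)\big).$$
For $S'=S$, the product equals $e^G$. The following two lemmas are proved in Appendix A.

**Lemma 1 (main stage).** *Let $P$ be a measure of total mass at most one on the $k$-sets. For all $h>0$ and $m\ge1$, there are $m$ pools such that every $y$ admits a set $\Delta$ with $|\Delta|\le t\min\{k,h\log_2(1/\gamma)\}$ and*
$$\sum_{S'\text{ not caught by }\Delta}P(S')W(S',y)\le e^{\zeta m}.$$

After a main stage, we replace $P$ by
$$P'(S')=\tfrac12P(S')\times\begin{cases}1&\text{if }\Delta\text{ catches }S',\\ e^{-\zeta m}W(S',y)&\text{otherwise.}\end{cases} \tag{5}$$
By Lemma 1, the total mass remains at most one.

**Lemma 2 (clean-up stage).** *There is a constant $\kappa=\kappa(\zeta)$ with the following property. Let $h>0$, $\max\{1,h\}\le\bar h\le p$ and $m\ge\kappa\bar h\log(ep/\bar h)$. Draw $m$ independent random pools of scale $h$. With probability at least $1-e^{-m/\kappa}$, every $y$ admits a set $\Delta$ with $|\Delta|\le\kappa h$ such that all sets $T$ satisfy $|\langle M_T\rangle-\nu(T)|\le\zeta/2$ and*
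$$\langle y(2M_T-1)\rangle\le\bar y\big(2\nu(T\setminus\Delta)-1\big)+2\big(\nu(T\setminus\Delta)-\nu(T)\big)+\zeta. \tag{6}$$
*The set $\Delta$ is found in at most $\kappa$ passes over the sets of size at most $\kappa h$.*

In this section, a clean-up stage uses a fixed choice of pools having these properties.

### B. The Algorithm

A stage at *depth* $s\in\mathbb R$ uses the scale $h=ke^{-s}$. Set $s_1=3\log\log k$ and
$$w(s)=\zeta n\big(e^{-\max\{s,0\}}+(\log k)^{-1/2}\big),\qquad m(s)=\lfloor\gamma w(s)/3\rfloor .$$
To *move* after a stage of $m$ tests means to replace $s$ by the solution $s'$ of
$$\int_s^{s'}w(u)\,du=m\bar y. \tag{7}$$
Thus an excess of negative outcomes leads to larger pools. Since $w(u)\ge w(s)/e$ for $u\le s+1$, a stage of at most $m(s)$ tests moves the depth by at most $\gamma$.

Clean-up stages are grouped into *excursions*, which share a budget of $N$ stages. Suppose that an excursion begins after $n'$ tests and $N'$ excursion stages have been used. Its base size is then
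$$m_*=\Big\lceil\frac{n-n'}{N-N'}\Big\rceil .$$

If $\tau>10^{-4}$, we use Rule A below with $N=\lceil64c^{-2}\log k\rceil$. Otherwise we use Rule B, with
$$x_0=6(K+1)\tau<0.01,\qquad\lambda=\log\frac1{16x_0},\qquad N=\Big\lceil\Big(1+\frac1K\Big)\frac{\log k}{\lambda}\Big\rceil,$$
and we require $\zeta\le x_0$.

> **Algorithm 1.** Start with $\Lambda=\emptyset$, $s=0$, and $P$ uniform on the $k$-sets. Repeat the applicable step below. As soon as any stage brings the number of tests to at least $(1-\zeta)n$, stop and output $\Lambda$.
>
> **If $s\le s_1$:** Run a main stage of $m(s)$ tests, update $P$, and move.
>
> **If $s>s_1$, Rule A:** Begin an excursion, and redefine $w(u)=8m_*/c$ for $u>s_1+1$. Run clean-up stages of $m_*$ tests, moving after each, until $s\le s_1$.
>
> **If $s>s_1$, Rule B:** Run a clean-up stage of $m(s)$ tests, called a *probe*. If $\bar y\le0$, move. Otherwise, keep $s$ fixed and begin an excursion at level $i=1$. At level $i$, run a clean-up stage at depth $s+i\lambda$ with $\max\{m_*,\lceil2^{-i}m(s)\rceil\}$ tests. Increase $i$ by one if $\bar y>0$, and decrease it by one otherwise. The excursion ends when $i=0$.

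### C. Analysis

**Stage sizes.** Main stages and probes have $\Omega(n/\sqrt{\log k})$ tests, so there are $O(\sqrt{\log k})$ of them. By induction, every excursion stage uses at least the current ratio $(n-n')/(N-N')$, and this ratio never increases. Hence there are at most $N$ excursion stages, the successive values of $m_*$ are non-increasing, and
$$\zeta n/N\le m_*\le\lceil n/N\rceil .$$

In particular, $m_*=\Theta(n/\log k)$. For large $k$, it follows that:

- every stage has at most $\zeta n$ tests, so the total never exceeds $n$;
- $w$ remains non-increasing under Rule A;
- Lemma 2 applies to every clean-up stage with $\bar h=k/(\log k)^3$, since $\bar h\log(ep/\bar h)=o(n/\log k)$.

Let $E$ be the total number of tests in excursions. Suppose that the algorithm stops during an excursion with base size $m_*$. That excursion has used at least $(N-N')(m_*-1)-\zeta n$ tests, and each of the $N'$ earlier excursion stages used at least $m_*$. Therefore
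$$E\ge Nm_*-\zeta n-o(n). \tag{8}$$

**The potential.** Assume for contradiction that $S\not\subseteq\Lambda$ at the end. The number $j$ of unlisted defectives is then at least one throughout. Let $\nu_j(s)=2^{-je^s/k}$, and define
$$V(j,s)=2\int_{-\infty}^s w(u)\big(1-\nu_j(u)\big)\,du-\int_0^s w(u)\,du .$$
This is increasing in $j$, and $\partial V/\partial s=w(1-2\nu_j)$. Rule A redefines $w$ only when $s\le s_1+\gamma$, so the redefinition leaves the current value of $V$ unchanged.

Consider a stage and move that take $(j,s)$ to $(j',s')$. Write $\nu=\nu_j(s)$ and $\nu'=\nu_{j'}(s)$, and let $V,V'$ be the potentials before and after. For $u\le s$, we have $\nu_j(u)=\nu^{\vartheta}$ with $\vartheta=e^{u-s}\le1$, and $(\nu')^\vartheta-\nu^\vartheta\ge\vartheta(\nu'-\nu)$. As $w$ is non-increasing,
$$V(j,s)-V(j',s)\ge2w(s)(\nu'-\nu).$$
Also, $2\nu_{j'}(\cdot)$ is $1$-Lipschitz, so (7) gives
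$$V(j',s)-V(j',s')\ge m\bar y(2\nu'-1)-m|s'-s|.$$
Adding these bounds yields
$$m\bar y(2\nu'-1)+2w(s)(\nu'-\nu)\le V-V'+m|s'-s|. \tag{9}$$

We also need the range of $V$. It is non-negative for $s\le0$, and $\partial V/\partial s\ge-w$ everywhere. For $j\ge1$ and $s\ge\log k$, the derivative is non-negative. Using $w\le2\zeta n$ and $1-\nu_k(u)\le e^u\log2$ for the initial value, we get
$$V(k,0)\le3\zeta n,\qquad V(j,s)\ge-\int_0^{\min\{\max\{s,0\},\,\log k\}}w(u)\,du . \tag{10}$$
For large $k$, the integral of $w$ over $[0,s_1+1]$ is at most $2\zeta n$.

**Analysis of main stages.** We claim that each main stage satisfies
$$G\le\log\frac{2P'(S)}{P(S)}+c(V-V')+2\zeta m. \tag{11}$$

If $S$ is not caught, then (5) gives
$$G=\log\frac{2P'(S)}{P(S)}+\zeta m+cm\bar y(2\nu-1).$$
Since $m\le w(s)$, the quantity $m\bar y(2\nu-1)$ is at most the left side of (9). This proves (11).

If $S$ is caught, then the logarithm in (11) is zero and $G\le cm$. The left side of (9) is at least $-m+2\gamma w(s)\ge m$, so (11) holds again.

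The logarithms in (11) telescope. As $P(S)\le1$ at all times, their sum is at most $\log\binom pk+O(\sqrt{\log k})=Rn+o(n)$.

**Analysis of Rule A.** During an excursion, $w\ge8m_*/c$ everywhere, so $|s'-s|\le c/8$. By (6) and (9),
$$m_*A\le V-V'+m_*(\zeta+c/8).$$
Substituting into (3) gives
$$G\le c(V-V')+\zeta m_*-c^2m_*/8 .$$

Sum this bound and (11) over all stages, and apply (10). If the algorithm stops outside an excursion, then $s\le s_1+1$ and $G_{\rm total}\le(R+7\zeta+o(1))n$. If it stops during an excursion, the bound acquires the additional term
$$8m_*\log k-c^2E/8.$$
By (8) and the choice of $N$, this is at most $\zeta n+o(n)$.

**Analysis of Rule B.** A probe with $\bar y\le0$ satisfies $G\le c(V-V')+2\zeta m$ by (3), (6) and (9). During an excursion and its opening probe, the variable $s$ is fixed, so $V$ does not increase. We always have $s\le s_1+1$. Hence the main stages and the probes with $\bar y\le0$ contribute a total gain of at most $(R+7\zeta+o(1))n$.

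For the remaining stages, regard the opening probe as level $0$. Call a stage *clean* if its error fraction is at most $x_0$. By Lemma 2, a clean stage has $|\bar y-(2\nu-1)|\le3x_0$, where $\nu$ and $\nu'$ are now evaluated at the depth of that stage. Then (6) gives
$$1-2x_0\le(2\nu-1)(2\nu'-1)+2(\nu'-\nu)+4x_0=1-4\nu(1-\nu')+4x_0 .$$
If the stage increases the level, then $\bar y>0$ and so $\nu\ge\frac38$. It follows that $1-\nu'\le4x_0$. This has two consequences.

- The depth of the stage is less than $\log k$, because $j'\ge1$.
- Any later stage of this excursion at the next level has $1-\nu\le4x_0e^{\lambda}=\frac14$. If that stage is clean, it has $\bar y>0$ and cannot decrease the level.

Pair each stage that lowers the level from $i+1$ to $i$ with the latest stage that raised it from $i$ to $i+1$. Every pair contains a stage that is not clean. By (3) and $\tau'\le2\tau$, such a stage has gain at most $-(3K+2)a$ per test. Its partner has gain at most $a$ per test and is at most twice as large. Thus each pair has gain at most $-Ka$ per test.

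Unpaired stages occur only if the algorithm stops before the level returns to zero, and they increase the level from distinct values. An unpaired probe has $o(n)$ tests. There are at most $(\log k)/\lambda$ other clean unpaired stages, containing at most $m_*(\log k)/\lambda+o(n)$ tests in total. If the algorithm stops during an excursion, the excursions and opening probes therefore have total gain at most
$$-KaE+(K+1)am_*\frac{\log k}{\lambda}+o(n)\le K\zeta n+o(n),$$
by (8). Otherwise, their total gain is at most $o(n)$.

**Wrapping up: Correctness and list size.** Under either rule,
$$G_{\rm total}\le\big(R+(8+K)\zeta+o(1)\big)n .$$
This contradicts (4) when $(9+K)\zeta<R'-R$. Hence $S\subseteq\Lambda$.

A main stage adds $O(ke^{-\max\{s,0\}})=O(k\,m(s)/n)$ items to the list, for a total of $O(k)$. The $O(\log k)$ clean-up stages add $O(k/(\log k)^3)$ items each.

**Wrapping up: Number of stages.** There are at most $N+o(\log k)$ stages. Under Rule A, this is at most
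$$\frac{65\log k}{(1-2\rho)^2}\le\frac{65\log k}{(1-2\tau)^2},$$
and $D(\tau\|1-\tau)/(1-2\tau)^2$ is bounded on $(10^{-4},\frac12)$. Under Rule B, it is at most $(1+2/K)(\log k)/\lambda$. Here $D(\tau\|1-\tau)\le K$, and
$$\frac{K+2}{\lambda}=\frac{K+2}{K-\log(96(K+1))}$$
is bounded for $\tau\le10^{-4}$ and tends to one as $\tau\to0$. This proves the upper bounds in Theorem 1.

## IV. A Polynomial-Time Algorithm

We now prove Theorem 2, using random binning to avoid both exhaustive searches. We keep the notation of Section III, but take
$$w(s)=\zeta n\big(e^{-\max\{s,0\}/2}+1/\log k\big).$$
The size $m(s)$ and the potential $V$ are defined from this $w$ as before. Inequalities (9) and (10) still hold, and $\int_0^{\log k}w\le3\zeta n$.

After fixing $\zeta$, we choose a large constant $B$, then a large constant $s_0$, and then a small constant $\delta>0$. Put
$$h_0=ke^{-s_0},\qquad\bar n=\Big\lceil\zeta^{-1}\log\frac pk\Big\rceil,\qquad\check n=\Big\lceil\zeta\log\frac pk\Big\rceil .$$

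The following subroutine searches a bin $Q$. Its hypotheses are the unlisted items of $Q$ and a symbol $\bot$. An item predicts a positive outcome exactly when it is in the pool, and $\bot$ always predicts a negative outcome. To *update* with an outcome, multiply the weights of the hypotheses that predict it by $1+c$, multiply the others by $1-c$, and normalize.

> **Algorithm 2: Search($Q$).** Start with uniform weights summing to one. Repeat the applicable step until exactly $\bar n$ tests have been used.
>
> 1. If $\bot$ has weight above $\frac12$, test the pool of all unlisted items of $Q$ until positive outcomes outnumber negative ones. Update with one positive outcome.
> 2. Otherwise, sort the items by decreasing weight, and let $X$ be the shortest prefix of weight at least $\frac12$. If $|X|>1/\zeta$, test $X$ once and update.
> 3. If instead $|X|\le1/\zeta$, test $X$ up to $\check n$ times. As soon as negative outcomes outnumber positive ones, stop and update with one negative outcome. If this never happens, add $X$ to $\Lambda$ and share its weight equally among the remaining hypotheses.
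>
> Return the excess $d$ of negative over positive outcomes in an unfinished Step 1, or $d=0$ if there is none.

**Lemma 3.** *If Search($Q$) lists $u$ defectives, then its gain is at most*
$$(u+1)\big(\log(2|Q|+2)+\check n\big)+2\zeta\bar n\pm cd,$$
*with the minus sign if $Q$ still contains an unlisted defective, and the plus sign otherwise.*

*Proof.* Let the *leader* be the first unlisted defective in the sorted order, or $\bot$ if there is none. Every pool is a prefix of that order, so the leader predicts its true outcome. The normalizing constant is at most $1$ in Steps 1 and 3. In Step 2 it is at most $1+2\zeta$, because $X$ has weight in $[\frac12,\frac12+\zeta]$. Two opposite outcomes of the same pool have total gain $\log(1-c^2)<0$. Hence each update increases the log-weight of the leader by at least the gain of the tests behind it, minus $2\zeta$. Re-sorting can only increase the leader's weight.

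Listing a set with no defective follows tests of non-positive total gain, and does not lower the leader's weight. Listing a set with a defective happens at most $u$ times. It follows tests of gain at most $\check n$, and leaves every weight at least $1/(2|Q|+2)$, a bound that also holds initially. Since weights never exceed one, this accounts for all finished steps. An unfinished Step 3 has gain at most $\check n$, and an unfinished Step 1 has gain at most $\pm cd$. ∎

> **Algorithm 3.** Start with $\Lambda=\emptyset$ and $s=s_0$. Repeat the applicable step until at least $(1-\zeta)n$ tests have been used, and output $\Lambda$.
>
> **Search round, if $s\le s_0$:** Form $\lfloor\delta k\rfloor$ disjoint bins. The unlisted items are assigned independently, each entering any given bin with probability $B/(\zeta h_0)$, and possibly entering none. Run Search on all bins in parallel. Move by (7), with the sum of the returned values in place of $m\bar y$.
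>
> **Binned clean-up, if $s>s_0$:** Let $h=ke^{-s}$. Assign the unlisted items independently and uniformly to $g=\lceil h/B\rceil$ bins. In each bin, test $\lfloor m(s)/g\rfloor$ random pools of scale $h/g$, and list the set $\Delta$ from Lemma 2. Move by (7), using all the outcomes.

For small $\delta$, the assignment probabilities in a search round sum to at most one, and the round uses at most $m(s)$ tests. Thus every move has length at most $\gamma$. As before, assume that an unlisted defective remains at the end.

**Analysis of search rounds.** Each round uses $\Omega(n)$ tests, so there are $O(1)$ rounds. By the Chernoff bound, all their bins have size $O(p/k)$ with probability $1-o(1)$. Let $\Gamma=(1+2\zeta)\log\frac pk$, so that $\Gamma\le2\zeta\bar n$. Lemma 3 then bounds the gain in bin $b$ by
$$u_b\Gamma+4\zeta\bar n\pm cd_b .$$

Call a bin *rich* if it starts with at least $3/\zeta$ defectives. The minus sign is valid for every rich bin. Indeed, if all its defectives get listed, then its gain plus $cd_b$ is at most $2\bar n\le u_b\Gamma$.

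Let $m$ be the number of tests in the round, and let $d=\sum_bd_b$. There are two cases.

- If $j\le\zeta h_0$, then $\nu'\ge1-\zeta$. The signed terms sum to at most $cd\le cd(2\nu'-1)+2\zeta m$.
- If $j>\zeta h_0$, each bin has at least $B$ defectives on average. For large $B$, it is rich with probability at least $1-\zeta/2$. By the Efron–Stein inequality, the fraction of rich bins has variance $O(1/k)$, so it is at least $1-\zeta$ with probability $1-o(1)$. The signed terms then sum to at most $-cd+2\zeta m\le cd(2\nu'-1)+2\zeta m$.

In both cases, (9) with $d$ in place of $m\bar y$ gives
$$G\le(j-j')\Gamma+c(V-V')+7\zeta m. \tag{12}$$

**Analysis of binned clean-up.** We have $h/g\le B$ and
$$\frac{m(s)}g\ge\frac{\gamma\zeta}4\min\Big\{e^{s_0/2}\frac nk,\ \frac n{\log k}\Big\}.$$
Since $n/k=\Theta(\log p)$, a large $s_0$ ensures that Lemma 2 applies within each bin, with $\bar h=B$ and failure probability at most $p^{-2}$. It therefore applies to all bins of all stages with probability $1-o(1)$.

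Let bin $b$ contain $j_b$ unlisted defectives before the stage and $j'_b$ after it. Put $\nu_b=2^{-j_bg/h}$ and $\nu'_b=2^{-j'_bg/h}$, and let $\Xi=\frac1g\sum_b|\nu_b-\nu|$. By (6), the agreement in bin $b$ is at most
$$\bar y_b(2\nu_b-1)+4(\nu'_b-\nu_b)+\zeta .$$
Since $\nu'_b-\nu_b\le(j_b-j'_b)g/h$, averaging over the bins gives
$$A\le\bar y(2\nu-1)+4(j-j')/h+\zeta+2\Xi .$$

If $\nu\ge\zeta$, then $4(j-j')/h\le6(\nu'-\nu)/\zeta$. If $\nu<\zeta$, we use instead that the agreement in bin $b$ is at most $2\nu_b+\zeta-\bar y_b$. This gives $A\le\bar y(2\nu-1)+5\zeta+2\Xi$. In either case,
$$A\le\bar y(2\nu'-1)+\frac8\zeta(\nu'-\nu)+5\zeta+2\Xi .$$
As $8m/\zeta\le2w(s)$, inequalities (3) and (9) yield
$$G\le c(V-V')+6\zeta m+2m\Xi. \tag{13}$$

It remains to control $\Xi$, conditionally on the earlier stages. It is zero if $g=1$. Otherwise, $j_bg/h$ has mean $z=j/h$ and variance at most $2z/B$. For $z\le\sqrt B$, this gives $\mathbb E\Xi\le\sqrt2B^{-1/4}$. For $z>\sqrt B$, Chebyshev's inequality gives $\mathbb E\Xi\le2^{-\sqrt B/2}+8/B$. Hence $\mathbb E\Xi\le\zeta$ for large $B$.

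Reassigning one defective changes $\Xi$ by at most $2/h$, so its variance is at most $\min\{1,2k/h^2\}$. This is $o(1)$ if $h\ge k^{2/3}$, while $m=o(n)$ if $h<k^{2/3}$. Thus the martingale $\sum m(\Xi-\mathbb E\Xi)$, summed over the stages, has variance $o(n^2)$. It follows that $\sum m\Xi\le2\zeta n$ with probability $1-o(1)$.

**Wrapping up.** The potential starts at a value of at most $6\zeta n$ and ends at a value of at least $-3\zeta n$. Outside an event of probability $o(1)$, summing (12) and (13) gives
$$G_{\rm total}\le k\Gamma+20\zeta n\le(R+22\zeta)n .$$
This contradicts (4) when $23\zeta<R'-R$.

Each of the $O(1)$ search rounds takes $\bar n=O(\log k)$ stages, and each clean-up stage uses $\Omega(n/\log k)$ tests. Hence there are $O(\log k)$ stages. Search lists at most $1/\zeta$ items per $\check n$ tests, and a clean-up stage lists $O(h)=O(km/n)$ items. The list therefore has size $O(k)$.

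The decoder of Lemma 2, stopped after $\kappa$ passes, examines only sets of size at most $\kappa B$. Equation (7) can be solved by bisection to an additive error of $1$, which changes the bounds above by $O(1)$ per stage. The number of operations is thus polynomial in $p$, and Theorem 2 follows.

## V. Converse

Consider a $\rho$-resilient $r$-stage algorithm with list size $Lk$. By adding one stage of empty pools, we may assume that it makes exactly $n$ tests. Order the tests within each stage arbitrarily.

**Saving errors for the later tests.** Fix $\alpha<\tau_-<\tau$. For a small $\eta>0$, let
$$n_1=\lfloor(1-\eta)nR/C(\sigma)\rfloor,\qquad n_2=n-n_1=\Theta(n).$$
The points $(\sigma,C(\sigma))$, $(\rho,R)$ and $(\tau,0)$ are collinear, so $R/C(\sigma)=(\tau-\rho)/(\tau-\sigma)$. We can therefore fix $\eta$ so small that, for large $k$,
$$\sigma n_1+\frac{2n}{\log k}+\tau_-n_2\le\rho n. \tag{14}$$

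Run the first $n_1$ tests with every $k$-set and every error pattern of weight $\lfloor\sigma n_1\rfloor$. A set and an outcome string together determine the error pattern. Hence some outcome string arises from a family $\mathcal F$ of at least
$$\binom pk\binom{n_1}{\lfloor\sigma n_1\rfloor}2^{-n_1}\ge(p/k)^{(\eta-o(1))k}$$
sets. The adversary returns this string, which also fixes the first $n_1$ pools.

**Finding interchangeable items.** Given a set $F$, call an item *$F$-light* if at most $n(\log k)^2/k$ of these pools contain the item and miss $F$. For each member of $\mathcal F$, build a subset $F$ by starting from $\emptyset$ and repeatedly adding an element that is not $F$-light. Each addition covers more than $n(\log k)^2/k$ new pools, so $|F|\le k/(\log k)^2$. At the end, all elements of the member are $F$-light.

There are at most $(p+1)^{k/(\log k)^2}=(p/k)^{o(k)}$ possible sets $F$. One of them is therefore shared by at least $(p/k)^{(\eta-o(1))k}$ members. All these members consist of $F$-light items. Since $\binom qk\le(eq/k)^k$, there are at least $(k/e)(p/k)^{\eta-o(1)}$ such items. Fix one of the members, $S_0$, and let $U$ be the set of $F$-light items outside $S_0$. Then $|U|/k\to\infty$.

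Put $k_0=\lfloor k/(\log k)^3\rfloor$. We will choose a random set $H\subseteq U$ with $|H|\le k_0$. The defective set $S$ is obtained from $S_0$ by adding $H$ and deleting $|H|$ uniformly random elements of $S_0\setminus F$. A pool that distinguishes $S$ from $S_0$ must miss $F$ and contain an added or deleted item. Hence the first $n_1$ outcomes contain at most $\sigma n_1+2n/\log k$ errors for $S$.

The last $n_2$ tests occupy at most $r+1$ stages. The adversary answers positive whenever a pool meets $S_0$. None of its answers will depend on which elements were deleted, so each such answer is wrong with conditional probability at most $k_0/|S_0\setminus F|=o(1)$. We obtain a contradiction if the remaining answers can be chosen so that:

1. the expected number of errors in the last $n_2$ tests is at most $(\alpha+o(1))n_2$;
2. $H$ contains an item that is uniform on $U$ and independent of all answers.

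Indeed, by Markov's inequality and (14), the error budget is respected with probability at least $1-\alpha/\tau_--o(1)>0$. The item in condition 2 is listed with probability at most $Lk/|U|\to0$. Some realization therefore defeats the algorithm.

**First adversary: Revealing defectives gradually.** Take any $\alpha\in(0,\tau)$. Let $H$ consist of independent uniform samples $v_1,\dots,v_{k_0}$ from $U$, and define $k_i=\lfloor\alpha k_{i-1}\rfloor$. In the $i$-th remaining stage, a pool that misses $S_0$ is answered positive exactly when it contains some $v_l$ with $l>k_i$.

The pools of this stage are independent of $v_1,\dots,v_{k_{i-1}}$. If a pool contains a fraction $z$ of $U$, then the largest index $l\le k_{i-1}$ with $v_l$ in the pool takes the value $l$ with probability $z(1-z)^{k_{i-1}-l}$. This probability is non-decreasing in $l$. An error requires this index to exist and be at most $k_i$, so it has probability at most $k_i/k_{i-1}\le\alpha$.

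If $k_{r+1}\ge1$, then $v_1$ is independent of all answers, and both conditions hold. Since $k_i\ge\alpha^ik_0-2$, we must have $\alpha^{r+1}k_0<3$. Letting $\alpha\uparrow\tau$ gives
$$r\ge(1-o(1))\frac{\log k}{\log(1/\tau)}. \tag{15}$$

**Second adversary: Concealing the number of defectives.** Suppose that $1-2\tau\le\frac1{21}$, and set
$$J=\Big\lfloor\frac1{21(1-2\tau)}\Big\rfloor,\qquad\beta=\frac1{2J},\qquad\alpha=\frac12-\frac\beta{20}<\tau .$$
Let $I=\lfloor\log_5k_0\rfloor-1$. For $i=1,\dots,I$, draw a block of $5^{I+1-i}$ uniform samples from $U$ and a fair bit $b_i$. Also draw one uniform item $v_0\in U$. All draws are independent. Let $H$ consist of $v_0$ and the blocks with $b_i=1$, so that $|H|\le k_0$.

The adversary divides the stages into epochs. For each stage of epoch $i$, it draws a fresh signal $\omega\in\{0,1\}$ that equals $b_i$ with probability $(1+\beta)/2$. The epoch ends when the numbers of zero and one signals differ by $J$. At that point, $b_i$ and block $i$ are *revealed*. After epoch $I$, all answers are fair coin flips, including those for pools meeting $S_0$.

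Consider a stage in epoch $i$, and condition on all earlier signals and everything revealed. This determines the pools. The odds of $b_i$ are within a factor $(\frac{1+\beta}{1-\beta})^J\le3$ of even, so both of its values have probability at least $\frac14$. The later bits and the unrevealed samples keep their original joint distribution, independently of $b_i$.

A pool meeting $S_0$ or a revealed part of $H$ is answered positive. For any other pool, let $\mu_b$ be the conditional mean of its true $\pm1$ outcome given $b_i=b$, with $+1$ meaning negative. The adversary answers $\operatorname{sign}(\mu_\omega)$, taking $\operatorname{sign}(0)=1$. These answers are independent of $v_0$.

Let $q$ be the probability that such a pool misses block $i$. The later blocks and $v_0$ together have at most a quarter as many samples as block $i$. Hence
$$\mu_1\le2q-1,\qquad\mu_0\ge2q^{1/4}-1 .$$
Considering $q\le\frac14$ and $q>\frac14$ separately shows that $|\mu_0|+|\mu_1|\ge\frac25$. Given $b_i=b$, the expected product of the answer and the true outcome is at least
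$$\frac{1+\beta}2|\mu_b|-\frac{1-\beta}2|\mu_b|=\beta|\mu_b| .$$
Thus every test made before the epochs run out has conditional expected agreement at least $\beta/10$. Later tests have expected agreement zero.

Within an epoch, the squared difference between the two signal counts increases by at most $1+2\beta J=2$ per stage in expectation. By optional stopping, an epoch has mean length at least $J^2/2$. The lengths are independent and identically distributed, and $I\to\infty$. Their sum therefore exceeds $IJ^2/3$ with probability $1-o(1)$.

If $r+1\le IJ^2/3$, the expected error fraction is at most $\frac12-\frac\beta{20}+o(1)$, and both conditions hold. Since $J\ge1/(42(1-2\tau))$, we conclude that for large $k$,
$$r\ge10^{-4}\frac{\log k}{(1-2\tau)^2}. \tag{16}$$

**Wrapping up.** For $\tau\ge\frac{10}{21}$, combine (16) with $D(\tau\|1-\tau)\ge2(1-2\tau)^2$. For $\tau<\frac{10}{21}$, use (15). In this range, $D(\tau\|1-\tau)/\log(1/\tau)$ is bounded away from zero, and it tends to one as $\tau\to0$. This completes the proof of Theorem 1.

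Both adversaries can also be run with $n_1=0$, $F=\emptyset$, an arbitrary $S_0$, $U$ equal to the complement of $S_0$, and $\rho$ in place of $\tau$. The distribution of $S$ then does not depend on the algorithm, and failure within the error budget has probability bounded away from zero. Hence $\Omega(\log k/D(\rho\|1-\rho))$ stages are needed even for randomized algorithms with vanishing error probability, any number of tests, and lists of size $o(p)$.

### A. Discussion: Limitations

The constants in our results are far from practical. The list factor $L$ and the exponent of the running time in Theorem 2 are large, and they grow as $R$ approaches capacity. Theorem 2 has the optimal dependence on $k$, but it does not attain the dependence on $\tau$ in Theorem 1. The dependence of the lower bound on $R$ is proved only for zero-error algorithms. Finally, we identify the leading constant in the number of stages only as $\tau\to0$. Its value for general $\tau$ remains open.

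## Appendix A: Proofs of the Single-Stage Lemmas

**Proof of Lemma 1.** Call a set $T$ *small* if $\nu(T)\ge\gamma$, which implies $|T|\le h\log_2(1/\gamma)$. For a sequence $S_1,\dots,S_t$ of $k$-sets, put $T_l=S_l\setminus\Lambda$. Let $\Delta_l$ be the union of the small sets among $T_1,\dots,T_l$, with $\Delta_0=\emptyset$. Each $\Delta_l$ satisfies the size bound in the lemma. Call the sequence *admissible* if no $S_l$ is caught by $\Delta_{l-1}$.

Fix an admissible sequence and draw one random pool of scale $h$. Let $I_l$ indicate that the pool misses $T_l$. If $T_l$ is small, let $I'_l$ indicate that the pool misses $T_l\setminus\Delta_{l-1}$. Otherwise, let $I'_l=0$. The $I'_l$ depend on disjoint sets of items, so they are independent. Moreover, $\mathbb P[I_l\ne I'_l]\le\gamma$. The joint law of $I_1,\dots,I_t$ is thus within total variation distance $2t\gamma=(\sigma')^t$ of the product of its marginals.

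For $z=\pm1$, each factor $1+cz(2I_l-1)$ lies in $[2\sigma',2]$. Therefore
$$\mathbb E\prod_{l}\big(1+cz(2I_l-1)\big)\le\prod_l\big(1+cz(2\nu(T_l)-1)\big)+(2\sigma')^t\le2\prod_le^{cz(2\nu(T_l)-1)} .$$
With $m$ independent pools, this gives $\mathbb E\prod_lW(S_l,y)\le2^m$ for each fixed $y$. Hence some choice of pools satisfies
$$\sum_y\ \sum_{\text{admissible sequences}}\ \prod_{l=1}^tP(S_l)W(S_l,y)\le4^m .$$

Suppose that for some $y$, no set $\Delta$ of the permitted size satisfies the lemma. Summing successively over $S_t,S_{t-1},\dots,S_1$ then shows that this $y$ alone contributes more than $e^{\zeta mt}\ge e^{2m}>4^m$. This is a contradiction. ∎

**Proof of Lemma 2.** Let $\epsilon=\zeta/3$, $\xi=\epsilon^2/8$ and $h_1=\lceil\bar h\log_2(2/\xi)\rceil$. There are $\exp(O(\bar h\log(ep/\bar h)))$ sets of size at most $h_1$, where the implied constant depends only on $\zeta$. For large $\kappa$, Hoeffding's inequality shows that all of them satisfy $|\langle M_T\rangle-\nu(T)|\le\xi/2$ with probability at least $1-e^{-m/\kappa}$. A larger set contains a subset of size $h_1$, so both $\langle M_T\rangle$ and $\nu(T)$ lie in $[0,\xi]$. Thus
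$$|\langle M_T\rangle-\nu(T)|\le\xi\quad\text{for every }T. \tag{17}$$

Define
$$f_{T,\Delta}=M_T-\nu(T\setminus\Delta)M_{T\cap\Delta}\in[-1,1]^m .$$
Start with $\Delta_0=\emptyset$. As long as there is a set $T_i$ for which $f_i:=f_{T_i,\Delta_{i-1}}$ satisfies $\langle yf_i\rangle>\epsilon$, put $\Delta_i=\Delta_{i-1}\cup T_i$. By (17), any such set has $\epsilon<2\nu(T_i)+2\xi$, so $|T_i|\le h\log_2(4/\epsilon)$.

Let $l<i$, and view $f_l$ and $f_i$ as functions of a fresh random pool. Given the restriction of this pool to $\Delta_{i-1}$, the value of $f_l$ is determined and $f_i$ has mean zero. Hence $\mathbb E[f_lf_i]=0$. Since $M_TM_{T'}=M_{T\cup T'}$, the product $f_lf_i$ is a combination of four vectors of the form $M_T$, with coefficients in $[-1,1]$. So (17) gives $\langle f_lf_i\rangle\le4\xi$. After $i$ steps, the Cauchy–Schwarz inequality yields
$$(i\epsilon)^2\le\big\langle(f_1+\dots+f_i)^2\big\rangle\le i+4\xi i^2,$$
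and hence $i\le2/\epsilon^2$. This proves the bounds on $|\Delta|$ and on the number of passes.

For the final set $\Delta$ and any $T$, write $\nu=\nu(T)$ and $\nu'=\nu(T\setminus\Delta)$. We have $yM_{T\cap\Delta}\le y+1-M_{T\cap\Delta}$ coordinatewise, and $\nu'\nu(T\cap\Delta)=\nu$. Consequently,
$$\langle yM_T\rangle\le\nu'\langle yM_{T\cap\Delta}\rangle+\epsilon\le\nu'\bar y+\nu'-\nu+\xi+\epsilon .$$
Doubling and subtracting $\bar y$ gives (6), because $2\xi+2\epsilon\le\zeta$. ∎

## Appendix B: Rates Above Capacity and Proof of Corollary 1

Fix $x\in(0,\frac12)$ with $C(x)<R$, and consider a deterministic algorithm padded to exactly $n$ tests. A defective set and an outcome string together determine the error pattern. Hence at most $2^n\binom{Lk}k$ pairs of a defective set and an error pattern lead to $S\subseteq\widehat S$. This is a vanishing fraction of the $\binom pk\binom n{\lfloor xn\rfloor}$ pairs with exactly $\lfloor xn\rfloor$ errors. Taking $x=\rho$ shows that no $\rho$-resilient algorithm exists when $R>C(\rho)$.

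Under random noise, the same count shows that for every $x\in(\rho_R,\frac12)$,
$$\mathbb P[S\not\subseteq\widehat S]\ge(1-o(1))\,\mathbb P\big[\mathrm{Binomial}(n,\rho)=\lfloor xn\rfloor\big]=e^{-n(D(x\|\rho)+o(1))}.$$
Randomized algorithms are covered by conditioning on their randomness. Letting $x\downarrow\rho_R$ proves the lower bound in Corollary 1.

For the upper bound, take $x\in(\rho,\rho_R)$ close to $\rho_R$, and use the $x$-resilient algorithm of Theorem 1. It can fail only if there are more than $xn$ errors, which has probability at most $e^{-nD(x\|\rho)}$. ∎
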